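# Limits of Identification and Estimation in Many-to-one Matching with Many Colleges

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Sinha, and Sun (2024) identify the joint distribution of student and college unobservables from a stable matching. With $C$ colleges, their formula can magnify errors in match probabilities by $3^C$. We determine how far this can be improved when the distribution is unrestricted. Among linear error bounds, $3^C$ is optimal up to a factor of three. Yet a uniform error $\delta$ over all values of the demand and supply shifters never moves the distribution function by more than $2\delta^{\omega}$, where $\omega=\frac2\pi\arcsin\frac13\approx0.216$. No larger exponent holds uniformly in $C$. We then study the share of students who lose from a policy. If cutoffs are known and the researcher can assign the shifters, the minimax error equals the value of an explicit linear program, up to logarithmic factors. The market enters only through the number $m\ge1$ of colleges whose attractiveness and accessibility the policy moves in opposite directions. With $n$ students, the rate is $n^{-1/2+o(1)}$ if $m/\log n\to0$ and $n^{-\omega/2+o(1)}$ if $m/\log n\to\infty$. The lower bound covers every exogenous or adaptive choice of shifters.

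## 1 Introduction

Data on college admissions often show where each student enrolls, but not which other colleges she wanted or which would have taken her. He, Sinha, and Sun (2024, henceforth HSS) show that such data can identify the preferences of both sides. Given a demand shifter and a supply shifter for each college, all with large support, their Proposition 3.6 recovers the joint distribution $F$ of the unobservables under arbitrary dependence. This distribution determines distributional effects of policies, such as the fractions of winners and losers in their Table 3.

Their proof applies inclusion–exclusion to one college after another, and writes $F$ as a signed sum of $3^C$ probabilities of being unmatched. The market in their application has 9,304 students and 100 private schools that can select students, and $3^{100}>10^{47}$. We ask two questions. Does this factor belong to the proof or to the model? How accurately can any method recover $F$, or the share of students whom a policy hurts?

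We give the researcher favorable conditions. She knows the utility indices and the cutoffs, and she may set every shifter of every sampled student. Call a college *crossing* if the policy makes it more attractive but harder to enter, or the reverse. A tuition subsidy that pushes up cutoffs is the leading example. Our main result, Proposition 3.3, gives the minimax error for every number $m\geq 1$ of crossing colleges, up to logarithmic factors. Table 1 lists its consequences.

**Table 1. Minimax error for the share of losers, with $n$ students and $m\geq1$ crossing colleges**

| Limit of $m/\log\sqrt n$ | Minimax error |
|---|---|
| $0$ | $n^{-1/2+o(1)}$ |
| $\kappa\le1/\log7$ | $3^m\,n^{-1/2+o(1)}$ |
| any finite $\kappa$ | $n^{-\alpha(\kappa)/2+o(1)}$, with $\alpha$ convex and nonincreasing |
| $\infty$ | $n^{-\frac1\pi\arcsin\frac13+o(1)}\approx n^{-0.108}$ |

The exponential factor is therefore real, but its effect on the rate levels off once $m$ is large relative to $\log n$. From then on, ignoring lower-order factors, halving the error takes about 600 times as many students.

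The intuition comes from a generating function. Suppose a student has $k$ colleges with which she could match under exactly one of the two regimes, and none with which she could match under both. The researcher can expose her to only one value of each college's shifters. A suitable randomization of these values gives

$$\mathbb P(\text{unmatched})=\mathbb E\,z^{k},\qquad \tfrac12\le z\le1 .$$

The share of students whom neither regime reaches is the value at $z=0$. Extrapolating from $[\frac12,1]$ to $0$ produces the exponent $\omega$. The main work is to show that, in the worst case, nothing else helps by more than logarithmic factors. This includes other shifter values, non-random assignments, adaptation to earlier outcomes, and the identity of the matched college.

**Related Literature.** Menzel (2015) and Diamond and Agarwal (2017) study identification in matching without transfers under restrictions on unobserved heterogeneity. The closest papers are HSS and Agarwal and Somaini (2025), who allow general dependence between tastes and choice sets. To our knowledge, neither an error bound free of $C$ nor a minimax lower bound was previously available for this model. Khan and Tamer (2010) and Allen (2024) show that identification through large support is fragile. Our obstacle is different, since every shifter value can be sampled. Interest in the share of losers follows Heckman, Smith, and Clements (1997), and our treatment of data errors follows Horowitz and Manski (1995).

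Our tools have several sources.

- Linial and Nisan (1990) study approximate inclusion–exclusion through symmetrization, linear programming, and extremal polynomials.
- Donoho and Liu (1991) and Polyanskiy and Wu (2019) link minimax risk to a modulus of continuity.
- Moitra and Saks (2013) and Polyanskiy, Suresh, and Wu (2017) evaluate such a modulus by complex analysis in population recovery. We follow their general strategy. In their lossy model all unerased coordinates are seen, and erasing half of them still permits the root-$n$ rate.
- The one-variable extrapolation step is classical (Aizenberg, 1993; Trefethen, 2020).
- The bound on centered symmetric polynomials inside Lemma A.3 is known. Han and Niles-Weed (2024) give a sharper form.

Our contribution is the two-way reduction of the matching problem to one linear program, and the analysis of that program as the number of colleges grows.

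Section 2 sets up the model, and Section 3 states the bounds. Section 4 applies them to a subsidy in market equilibrium, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model

There is a continuum of students and a set $\mathbf C=\{1,\dots,C\}$ of colleges. We condition on the non-excluded covariates of HSS. A student's utility from college $c$ is $\tau_c+\epsilon_c$, and her outside option, labeled $0$, gives zero. The college's utility from her, net of its cutoff, is $\iota_c+\eta_c$.

The demand shifter moves $\tau_c$ and the supply shifter moves $\iota_c$. We treat these indices as known and refer to $x_c=(\tau_c,\iota_c)$ and $x=(x_c)_c$ as the shifters.

**Assumption 2.1.** *The type $(\epsilon,\eta)\in\mathbb R^{2C}$ is independent of $x$, and its distribution $F$ has a density.*

We write $F$ for both the distribution and its distribution function. All our lower bounds use densities that are smooth and everywhere positive.

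### 2.1 Stable Matching and Match Probabilities

College $c$ is feasible if $\iota_c+\eta_c\ge0$. Under stability, each student takes her best feasible option (Azevedo and Leshno, 2016). Define the value of college $c$ and the student's realized utility by

$$V_c(x_c)=\max\{\tau_c+\epsilon_c,0\}\,\mathbf 1\{\iota_c+\eta_c\ge0\},\qquad U(x)=\max_cV_c(x_c).$$

Her match $\mu$ is $0$ if $U(x)=0$, and is the almost surely unique maximizer otherwise. Let $\sigma_c(x;F)$ be the probability that $\mu=c$, and let $\sigma=(\sigma_0,\dots,\sigma_C)$.

### 2.2 Policies and Parameters of Interest

A policy moves the shifters from $x^0$ to $x^1$, where $\iota^1$ includes the response of the cutoffs. Both vectors are known. The crossing colleges are

$$\mathbf M=\{c:(\tau^1_c-\tau^0_c)(\iota^1_c-\iota^0_c)<0\},\qquad m=|\mathbf M|.$$

We study the share of losers and the share of students unmatched under both regimes:

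$$L(F)=\mathbb P\big(U(x^1)<U(x^0)\big),\qquad N(F)=\mathbb P\big(U(x^0)=U(x^1)=0\big).$$

Exchanging the regimes turns $L$ into the share of winners. The share displaced from college altogether is $\sigma_0(x^1;F)-N(F)$.

The distribution function is a limit of parameters of the form $N$. Take $x^0_c=(-\bar\epsilon_c,M)$ and $x^1_c=(M,-\bar\eta_c)$. For large $M$ every college is crossing, and

$$|N(F)-F(\bar\epsilon,\bar\eta)|\le\mathbb P(\text{some coordinate of }(\epsilon,\eta)\text{ is at most }-M).\tag{1}$$

### 2.3 Data

The researcher samples $n$ students with independent types. She chooses each student's shifters, possibly at random and as a function of earlier observations, and then sees the match. The sampled students have measure zero and do not move the cutoffs. Observational data with exogenous shifters are a special case.

Stability may hold only approximately, for instance because of application mistakes (Artemov, Che, and He, 2023). We therefore let the recorded match have a distribution $\tilde\sigma(x)$ within total variation distance $\delta\ge0$ of $\sigma(x;F)$ at every $x$. The minimax error for a parameter $T$ is

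$$R(T)=\inf_{\text{design},\ \hat T}\ \sup_{F,\ \tilde\sigma}\ \mathbb E\,|\hat T-T(F)| .$$

We allow $n=\infty$, meaning that $\tilde\sigma$ is known. Throughout,

$$\gamma=\delta+n^{-1/2},\qquad \ell=\log(1/\gamma),\qquad \omega=\tfrac2\pi\arcsin\tfrac13 .$$

The letter $K$ denotes a positive absolute constant that may change between occurrences. It never depends on $C$ or on the policy.

## 3 Sharp Bounds

### 3.1 A Simple Example with Two Colleges

Let $x^0_c=(-1,0)$ and $x^1_c=(0,-1)$ for $c=1,2$. Each shock is either *low*, an independent draw from a density on $(0,1)$, or *high*, such a draw plus one. A student can match with $c$ before the policy if $\epsilon_c$ is high, and after it if $\eta_c$ is high.

Call $c$ *inactive* for a student if both shocks are low. Call it *active* if exactly one is high, with a fair coin deciding which. Now compare two populations:

- In the first, a third of the students have no active college and the rest have two.
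- In the second, every student has one active college, chosen at random.

In both populations, half of the students are unmatched under each regime. Yet $N$ is $\frac13$ in the first and $0$ in the second, while $L$ is $\frac13$ and $\frac12$.

Other shifter values help only a little. Let $p_c$ and $r_cp_c$ be the probabilities that $V_c=0$ when $c$ is inactive and active, respectively. Lemma A.2 shows that $r_c\in[\frac12,1]$ at every $x_c$. The two probabilities of being unmatched differ by

$$p_1p_2\Big(\tfrac13-\tfrac{r_1+r_2}{2}+\tfrac23r_1r_2\Big),$$

which is at most $\frac1{12}$ in absolute value. More colleges allow far more cancellation.

### 3.2 A Linear Program

Let $g_k$ be the difference between two populations in the share of students with $k$ active colleges. Define

$$A_{jk}=\binom mk^{-1}\sum_i\binom ji\binom{m-j}{k-i}2^{-i},\qquad 0\le j,k\le m .$$

Thus $A_{jk}=\mathbb E\,2^{-|J\cap S|}$ for subsets $J,S$ of $\{1,\dots,m\}$ of sizes $j$ and $k$, when either one is drawn uniformly. Set

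$$W_m(\gamma)=\max\Big\{g_0:\ \sum_{k=0}^m|g_k|\le1,\quad\Big|\sum_{k=0}^mA_{jk}g_k\Big|\le\gamma\ \text{ for }j=0,\dots,m\Big\}.\tag{2}$$

**Proposition 3.1.** *Let $0<\gamma\le\frac18$.*

*(i) For every $m\ge0$, $W_m(\gamma)\le\min\{3^m\gamma,\gamma^\omega\}$. If $7^m\gamma\le1$, then $W_m(\gamma)=3^m\gamma$.*

*(ii) If $m\ge8\ell$, then $W_m(\gamma)\ge K^{-1}\ell^{-4}\gamma^\omega\exp(-136\,\ell^{4/3}m^{-1/3})$.*

*(iii) There is a function $\alpha:[0,\infty]\to[\omega,1]$ such that $W_m(\gamma)=\gamma^{\alpha(\kappa)+o(1)}$ whenever $\gamma\to0$ and $m/\ell\to\kappa$. On $[0,\infty)$ it is convex and nonincreasing. It equals $1-\kappa\log3$ for $\kappa\le1/\log7$, and it tends to $\alpha(\infty)=\omega$.*

### 3.3 Formal Results

We first measure the sensitivity of the identification result of HSS. Define

$$\Omega_C(\delta)=\sup\Big\{\|F-F'\|_\infty:\ \sup_x|\sigma_0(x;F)-\sigma_0(x;F')|\le\delta\Big\}.$$

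Their proof gives $\Omega_C(\delta)\le3^C\delta$.

**Proposition 3.2.** *Under Assumption 2.1, for every $C\ge1$ and $0<\delta\le\frac18$,*

$$\tfrac13W_C(\delta)\le\Omega_C(\delta)\le2W_C(\delta).$$

By Proposition 3.1, no linear bound can improve on $3^C$ by more than a factor of three. At the same time, $\Omega_C(\delta)\le2\delta^\omega$ for all $C$, a bound that is trivial for $\delta>\frac18$. Taking $C\ge\log^4(1/\delta)$ shows that $\omega$ cannot be raised.

Our main result shows that the same program governs estimation, even when the researcher uses the identity of each match and adapts her design.

**Proposition 3.3.** *Under Assumption 2.1 and the sampling scheme of Section 2.3, let $0<\gamma\le\frac18$. For every $C$, every policy with $m\ge1$ crossing colleges, and $T\in\{L,N\}$,*

$$K^{-1}\ell^{-4}\,W_m(\gamma)\ \le\ R(T)\ \le\ K\ell^{7}\,W_m(\gamma).\tag{3}$$

*For every $m\ge0$, non-adaptive designs achieve*

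$$R(N)\le2W_m(\gamma),\qquad R(L)\le K\min\big\{\ell\gamma^\omega,\ (m+1)\ell^3W_m(\gamma)\big\}.\tag{4}$$

Setting $\delta=0$ gives Table 1. Setting $n=\infty$ gives a statement about robustness. Suppose a fraction $\delta$ of matches may violate stability and $m\ge\log^4(1/\delta)$. Then the worst-case ambiguity about the share of losers is $\delta^{\omega}$, up to logarithmic factors, however large the sample.

**Corollary 3.4.** *Restrict $F$ so that every coordinate of $(\epsilon,\eta)$ has second moment at most $4$. Then, for $0<\gamma\le\frac18$, the bounds in (3) hold with $m=C$ for $\sup_{\bar\epsilon,\bar\eta}R\big(F(\bar\epsilon,\bar\eta)\big)$.*

The proofs run in two directions. For the lower bounds, we turn a feasible point of (2) into two populations like those of Section 3.1. All of their match probabilities are close in relative terms at every $x$, so no design separates them.

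For the upper bounds, let $x^\wedge_c$ be the coordinatewise minimum of $x^0_c$ and $x^1_c$. A match needs the consent of both sides, so

$$V_c(x^\wedge_c)=\min\{V_c(x^0_c),V_c(x^1_c)\}.\tag{5}$$

This identity turns a dual solution of (2) into a design that assigns each college one of the three values $x^0_c$, $x^1_c$, and $x^\wedge_c$.

### 3.4 Practical Issues

**One-sided policies.** A change of admission priorities, like the counterfactual in HSS, leaves $\tau$ fixed and has $m=0$. Since $W_0(\gamma)=\gamma$, equation (4) gives $R(L)\le K\ell^3\gamma$ for any number of colleges. Slow rates require the two sides to move against each other.

**Average effects.** We have $\mathbb E\,U(x)=\int_0^\infty[1-\sigma_0((\tau_c-t,\iota_c)_c;F)]\,dt$. If realized utility has a known bound $\bar U$, its mean can be estimated with error at most $K\bar U\gamma$ for every $C$. The average effect of a policy can thus be easy to learn when its share of losers is hard.

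**Scope.** The estimation upper bounds need assigned shifters and known cutoffs. They show that the lower bounds cannot be raised without restricting the design or the researcher's knowledge. They are not guarantees for a given observational data set. The lower bounds use dependence between $\epsilon$ and $\eta$, which HSS permit. They do not apply to a parametric model with independent shocks.

## 4 Counterfactual: A Tuition Subsidy

The hard case arises in market equilibrium. Let all students have the same observables, and let every college have capacity $q$ and acceptability threshold $-1$. College $c$ values a student at $\eta_c$. Her utility from $c$ is $\epsilon_c-1$, and a subsidy raises it to $\epsilon_c$.

**Proposition 4.1.** *Let $0<\gamma\le\frac18$ and $C\ge\ell^4$. There exist a capacity $q$ and distributions $F^+,F^-$ with smooth positive densities such that:*

*(i) under both, cutoffs equal to $0$ clear the market before the subsidy, and cutoffs equal to $1$ clear it afterwards;*

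*(ii) $|\sigma_c(x;F^+)/\sigma_c(x;F^-)-1|\le\gamma/2$ for all $x$ and all $c\in\mathbf C\cup\{0\}$;*

*(iii) the shares of losers differ by at least $K^{-1}\ell^{-4}\gamma^\omega$, and so do the shares displaced from college.*

The two economies have the same capacities, cutoffs, and enrollments before and after the subsidy. These aggregates would not separate them even after the policy was carried out.

## 5 Concluding Remarks

The factor $3^C$ implicit in HSS is essentially the best linear bound. It can be replaced by a bound free of $C$, at the cost of the sharp exponent $\frac2\pi\arcsin\frac13$. For the share of losers, the relevant dimension is the number of crossing colleges.

We have not closed the logarithmic gaps, and we have no closed form for $\alpha(\kappa)$ when $1/\log7<\kappa<\infty$. Our constants are not optimized. For a market of a given size, Proposition 3.2 and the program (2) are more informative than the asymptotic formulas.

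## Appendix

**Notation.** For a real polynomial $G(z)=\sum_{k\le m}g_kz^k$, let $\|G\|=\sum_k|g_k|$. Its *polar form* in $m$ variables is

$$G^\circ(r)=\sum_kg_k\,e_k(r)\Big/\binom mk,$$

where $e_k$ is the $k$th elementary symmetric polynomial. It is the unique symmetric polynomial that is affine in each variable and satisfies $G^\circ(z,\dots,z)=G(z)$.

Let $[G]_m$ be the maximum of $|G^\circ|$ on $[\frac12,1]^m$. It is attained at a vertex. At a vertex with $j$ coordinates equal to $\frac12$, we have $G^\circ=\sum_kA_{jk}g_k$. Hence

$$W_m(\gamma)=\max\{G(0):\deg G\le m,\ \|G\|\le1,\ [G]_m\le\gamma\}.$$

For $m\geq1$, differentiation gives $\partial G^\circ/\partial r_c=(G')^\circ(r_{-c})/m$, where $(G')^\circ$ has $m-1$ variables. An affine function bounded by $[G]_m$ on $[\frac12,1]$ has slope at most $4[G]_m$ in absolute value, so

$$[G']_{m-1}\le4m[G]_m.\tag{6}$$

Put $\beta(G)=[G]_m+[G']_{m-1}$. The polynomial $\gamma(3-4z)$ shows that

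$$W_m(\gamma)\ge3\gamma\qquad(m\ge1,\ \gamma\le\tfrac18).\tag{7}$$

Let $\overline V_c$ and $\underline V_c$ be the larger and smaller of $V_c(x^0_c)$ and $V_c(x^1_c)$. Almost surely, the positive ones among these values differ across colleges. We ignore the exceptional null set.

Finally, for $1<B\le4$, define

$$z_B(\theta)=\frac{B\cos\theta-1}{B\cos\theta+1},\qquad\theta_B=\arccos\frac1B,\qquad\lambda=\frac{2\ell}\pi .$$

The map $z_B$ sends the strip $|\operatorname{Re}\theta|<\frac\pi2$ onto the open unit disc, identifying only $\theta$ and $-\theta$. It sends the imaginary axis onto $[\frac{B-1}{B+1},1)$, and it sends $\theta_B$ to $0$. We also have

$$\omega=1-\tfrac2\pi\theta_3,\qquad e^{\lambda\pi/2}=1/\gamma,\qquad e^{\lambda\theta_3}=\gamma^{\omega-1}.$$

### A.1 From the Linear Program to the Market

**Lemma A.1.** *For $j=0,\dots,m$, let $\nu_j$ be the following distribution of $(x_c)_{c\in\mathbf M}$. Draw a uniform subset $J\subseteq\mathbf M$ of size $j$. Give each $c\in J$ the value $x^0_c$ or $x^1_c$ by an independent fair coin, and give the other colleges $x^\wedge_c$.*

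*There are $a\in\mathbb R^{m+1}$ and $b\ge0$ with $b+\gamma\|a\|_1=W_m(\gamma)$ such that $\nu=\sum_ja_j\nu_j$ satisfies*

$$\Big|\nu\{V_c(x_c)\le s\ \ \forall c\in\mathbf M'\}-\mathbf 1\{\overline V_c\le s\ \ \forall c\in\mathbf M'\}\Big|\le b\tag{8}$$

*for every type, every $s\ge0$, and every $\mathbf M'\subseteq\mathbf M$.*

*Proof.* Linear programming duality gives

$$W_m(\gamma)=\min_a\Big\{\max_k\Big|\mathbf 1\{k=0\}-\sum_ja_jA_{jk}\Big|+\gamma\|a\|_1\Big\}.$$

Take a minimizer $a$, and let $b$ be the first term. If $\underline V_c>s$ for some $c\in\mathbf M'$, both terms in (8) vanish by (5).

Otherwise, let $S=\{c\in\mathbf M':\overline V_c>s\}$ and $k=|S|$. For $c\in S$, exactly one of $x^0_c,x^1_c$ gives a value above $s$, and $x^\wedge_c$ does not. The event in (8) therefore has $\nu_j$-probability $\mathbb E\,2^{-|J\cap S|}=A_{jk}$. The indicator equals $\mathbf 1\{k=0\}$. ∎

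**Lemma A.2.** *Fix a policy with $m\ge1$. Let $\deg G\le m$, $G(1)=0$, and $\|G\|\le1$. There are distributions $F^\pm$ with smooth positive densities such that*

$$N(F^+)-N(F^-)=G(0),\qquad L(F^+)-L(F^-)=-G(0)/2,$$

*and, for all $x$ and all $c\in\mathbf C\cup\{0\}$,*

$$|\sigma_0(x;F^+)-\sigma_0(x;F^-)|\le[G]_m,\qquad|\sigma_c(x;F^+)-\sigma_c(x;F^-)|\le6\beta(G)\,\sigma_c(x;F^-).$$

*Proof.* **Construction.** At a crossing college, the two regimes are $(\tau^-_c,\iota^+_c)$ and $(\tau^+_c,\iota^-_c)$ in some order, with $\tau^-_c<\tau^+_c$ and $\iota^-_c<\iota^+_c$. Let $s_0$ be the smallest of these $2m$ gaps. Let all $\xi_c,\xi'_c$ be independent draws from one smooth density supported in $(0,s_0)$.

A low $\epsilon_c$ is $\xi_c-\tau^+_c$ and a high one is $\xi_c-\tau^-_c$. A low $\eta_c$ is $\xi'_c-\iota^+_c$ and a high one is $\xi'_c-\iota^-_c$. Define inactive and active colleges as in Section 3.1. An inactive college has value $0$ under both regimes. An active college has value $\xi_c$ under one regime, chosen by a fair coin, and $0$ under the other.

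Give each non-crossing college a fixed smooth distribution under which it is unacceptable in both regimes, and call it inactive too.

For $S\subseteq\mathbf M$, let $F_S$ make the colleges independent, with exactly those in $S$ active. Let $F_k$ be the average of $F_S$ over sets of size $k$. Let $\Phi$ be the standard normal distribution on $\mathbb R^{2C}$. With $g_k^\pm=\max\{\pm g_k,0\}$, set

$$F^\pm=\sum_kg^\pm_kF_k+\tfrac13\big(1-\tfrac12\|G\|\big)(\Phi+F_0+F_1).$$

These are probability distributions because $G(1)=0$. Their difference is $\sum_kg_kF_k$, and each puts weight at least $\frac16$ on each of $\Phi$, $F_0$, and $F_1$.

We have $N(F_k)=\mathbf 1\{k=0\}$. By the symmetry of the coins, $L(F_k)=\frac12\mathbf 1\{k\ge1\}$. This proves the first two claims.

**One college.** Fix any $x$. For $t\ge0$, let $p_c(t)$ and $q_c(t)$ be $\mathbb P(V_c(x_c)\le t)$ when $c$ is inactive and active, respectively. For $c\in\mathbf M$, let $u\le u'$ be the probabilities that $\tau_c+\epsilon_c>t$ for a low and a high $\epsilon_c$. Let $v\le v'$ be the probabilities of feasibility for a low and a high $\eta_c$. Then

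$$p_c=1-uv\ \ge\ q_c=1-\frac{u'v+uv'}2\ \ge\ 1-\frac{u+v}2\ \ge\ \frac{p_c}2 .$$

The last step is $(1-u)(1-v)\ge0$. Thus $q_c(t)=r_c(t)p_c(t)$ with $r_c(t)\in[\frac12,1]$, where we take $r_c=1$ if $p_c=0$.

**All colleges.** Write $\Delta_c=\sigma_c(x;F^+)-\sigma_c(x;F^-)$. Independence under each $F_S$ gives

$$\Delta_0=G^\circ(r(0))\prod_cp_c(0)=G^\circ(r(0))\,\sigma_0(x;F_0).$$

This proves both bounds for $c=0$.

For $c\in\mathbf C$, write $G^\circ(r)=\Gamma_c+r_c\Theta_c$, where $\Gamma_c$ and $\Theta_c$ do not depend on $r_c$. For $c\notin\mathbf M$ the second term is absent. On the cube,

$$|\Theta_c|\le[G']_{m-1}/m\le\beta(G)/m,\qquad|\Gamma_c|\le\beta(G).$$

Condition on $V_c=t>0$, and sum separately over the sets $S$ that omit and contain $c$:

$$\Delta_c=\int_{(0,\infty)}\prod_{d\ne c}p_d(t)\,\big[\Gamma_c(r(t))\,dp_c(t)+\Theta_c(r(t))\,dq_c(t)\big].$$

Now $\int\prod_{d\ne c}p_d\,dp_c=\sigma_c(x;F_0)$. For $c\in\mathbf M$, also $\int\prod_{d\ne c}p_d\,dq_c=\sigma_c(x;F_{\{c\}})\le m\,\sigma_c(x;F_1)$. Hence

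$$|\Delta_c|\le\beta(G)\big[\sigma_c(x;F_0)+\sigma_c(x;F_1)\big]\le6\beta(G)\,\sigma_c(x;F^-).\qquad∎$$

### A.2 Polynomial Estimates

We use two classical inequalities (see Borwein and Erdélyi, 1995). Let $P$ have degree at most $D$, with $|P|\le1$ on $[-1,1]$. Bernstein's growth bound states that $|P(\cos\theta)|\le e^{D|\operatorname{Im}\theta|}$ for complex $\theta$. Markov's inequality states that $|P'|\le D^2$ on $[-1,1]$.

**Lemma A.3.** *If $\deg P\le D\le m$ and $|P|\le1$ on a compact interval $I$, then $|P^\circ|\le2e^{15D^2/m}$ on $I^m$.*

*Proof.* Polar forms commute with affine changes of variable, so take $I=[-1,1]$. Given $r\in I^m$, let $\bar r$ be its mean, $y_c=r_c-\bar r$, and $s=(1-\bar r^2)^{1/2}$. Then $\sum y_c=0$ and $\sum y_c^2\le ms^2$. If $s=0$, then $P^\circ(r)=P(\bar r)$, so assume $s>0$. Taking polar forms in Taylor's formula gives

$$P^\circ(r)=\sum_{j=0}^D\frac{P^{(j)}(\bar r)}{j!}\,\frac{e_j(y)}{\binom mj}.\tag{9}$$

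For real $u,t$,

$$|\cos(u+it)-\bar r|^2=(\cos u-\bar r\cosh t)^2+s^2\sinh^2t\ge s^2t^2 .$$

Bernstein's bound therefore gives $|P(\bar r+\zeta)|\le e^{D|\zeta|/s}$ for complex $\zeta$. For $j\geq1$, Cauchy's estimate on $|\zeta|=js/D$ yields $|P^{(j)}(\bar r)|/j!\le(eD/(js))^j$.

Next,

$$\Big|\prod_c(1+\zeta y_c)\Big|^2=\prod_c\big(1+2y_c\operatorname{Re}\zeta+|\zeta|^2y_c^2\big)\le e^{ms^2|\zeta|^2}.$$

Cauchy's estimate on $|\zeta|^2=j/(ms^2)$ yields $|e_j(y)|\le(ems^2/j)^{j/2}$.

Since $\binom mj\ge(m/j)^j$, term $j\geq1$ of (9) is at most $(X/j)^{j/2}$ in absolute value, where $X=e^3D^2/m$. Moreover,

$$(X/j)^{j/2}=2^{-j}(4X/j)^{j/2}\le2^{-j}e^{2X/e}.$$

The term $j=0$ is at most $1$. Sum over $j$ and use $2e^2<15$. ∎

**Lemma A.4.** *Let $0<\gamma\le\frac18$, $m\ge8\ell$, and $\Xi=\ell^{4/3}m^{-1/3}$. There is a real polynomial $G$ of degree at most $m$ with*

$$G(1)=G(\tfrac12)=0,\qquad\|G\|\le1,\qquad\beta(G)\le\gamma/12,\qquad G(0)\ge K^{-1}\ell^{-4}\gamma^\omega e^{-136\,\Xi}.$$

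*Proof.* Let $h=\max\{(\ell/m)^{1/3},1/\ell\}\le\frac12$ and $B=(3-h)/(1+h)$. Then $\frac{B-1}{B+1}=\frac{1-h}2$. Also $0\le\frac1B-\frac13\le\frac{8h}{15}$ and $\frac1B\le\frac35$, so $\theta_B\ge\theta_3-h$.

Define $\Psi$ on the open unit disc by $\Psi(z_B(\theta))=\cosh(\lambda\theta)$. This is well defined because $\cosh$ is even. The function is analytic away from $z_B(0)$ and bounded by $e^{\lambda\pi/2}=1/\gamma$, so it is analytic on the whole disc. It is real on the real axis. It satisfies $|\Psi|\le1$ on $[\frac{1-h}2,1)$, where $\theta$ is imaginary.

The $k$th Taylor coefficient of $\Psi((1-h)z)$ is at most $(1-h)^k/\gamma$ in absolute value. Let $P$ consist of the terms with $k<\lceil2\ell/h\rceil$. For $|z|\le1$, the omitted terms sum to at most $\gamma/h\le\gamma\ell\le1$ in absolute value. Since $\lambda h\le1+\Xi$, we obtain

$$\|P\|\le\ell/\gamma,\qquad|P|\le2\ \text{ on }[\tfrac12,1],\qquad P(0)=\cosh(\lambda\theta_B)\ge\tfrac12\gamma^{\omega-1}e^{-1-\Xi}.$$

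Set

$$G(z)=t(1-z)(1-2z)P(z),\qquad t=\frac{\gamma e^{-135\,\Xi}}{324\,\ell^4}.$$

Its degree $D$ is at most $3\ell/h$. Hence $D\le m$, $D\le3\ell^2$, and $D^2/m\le9\,\Xi$.

On $[\frac12,1]$ we have $|G|\le t/4$, and Markov's inequality gives $|G'|\le D^2t$. Apply Lemma A.3 to $G$ and to $G'$, noting that $(D-1)^2/(m-1)\le D^2/m$:

$$\beta(G)\le3D^2t\,e^{15D^2/m}\le27\ell^4t\,e^{135\,\Xi}=\gamma/12 .$$

Finally, $\|G\|\le6t\ell/\gamma\le1$ and $G(0)=tP(0)$. ∎

The next lemma is a Carleman-type extrapolation formula.

**Lemma A.5.** *Let $\lambda\ge8$ and $1<B\le4$, and let $Z$ be standard normal. There is a real function $f$, depending only on $\lambda$ and $B$, with $|f(t)|\le Ke^{\lambda\theta_B}e^{-t^2/2}/\theta_B$ and the following property. Every real polynomial $H$ with $|H(z)|\le H_*/(1-|z|)$ on the open unit disc satisfies*

$$\big|H(0)-\mathbb E\,f(Z)H(z_B(iZ))\big|\le KH_*\,\ell\,\gamma\,e^{\lambda\theta_B}.$$

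*Proof.* Define

$$E(\theta)=\frac{\exp\{(\theta-\theta_B)^2-\lambda(\theta-\theta_B)\}}{\theta-\theta_B},\qquad u=\frac\pi2-\frac1\lambda .$$

Since $\theta_B\le\arccos\frac14$, we have $u-\theta_B>\frac18$. The function $H\circ z_B$ is bounded on $0\le\operatorname{Re}\theta\le u$, and $E$ has Gaussian decay there. The residue theorem gives

$$H(0)=\frac1{2\pi}\int H(z_B(u+it))E(u+it)\,dt-\frac1{2\pi}\int H(z_B(it))E(it)\,dt .$$

Set $f(t)=-(2\pi)^{-1/2}e^{t^2/2}\operatorname{Re}E(it)$. It obeys the stated bound. The real part of the second term, including its sign, is $\mathbb E\,f(Z)H(z_B(iZ))$.

For $\theta=u+it$ we have $\operatorname{Re}\cos\theta=\sin(1/\lambda)\cosh t$ and $|\cos\theta|\le\cosh t$. Hence

$$1-|z_B(\theta)|^2=\frac{4B\operatorname{Re}\cos\theta}{|B\cos\theta+1|^2}\ge\frac1{K\lambda\cosh t}.$$

Also $|E(\theta)|\le K\gamma e^{\lambda\theta_B}e^{-t^2}$. The first integral is therefore at most $KH_*\lambda\gamma e^{\lambda\theta_B}$ in absolute value. ∎

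### A.3 Proofs of the Main Results

**Proof of Proposition 3.1.** (i) An affine function $P$ satisfies $P(0)=2P(\frac12)-P(1)$. Applying this to each variable of $G^\circ$ gives $|G(0)|\le3^m[G]_m$. The polynomial $\gamma(3-4z)^m$ attains this bound, since its polar form is $\gamma\prod_c(3-4r_c)$. Its norm is $7^m\gamma$.

For feasible $G$, the function $G\circ z_3$ is analytic and bounded by $1$ on the closed strip $0\le\operatorname{Re}\theta\le\frac\pi2$. It is bounded by $\gamma$ on the left edge. Hadamard's three-lines theorem says that the logarithm of its supremum on a vertical line is convex in $\operatorname{Re}\theta$. Thus $|G(0)|\le\gamma^{1-2\theta_3/\pi}=\gamma^\omega$.

(ii) The polynomial of Lemma A.4 is feasible.

(iii) The polar form of $G_1G_2$ in $m_1+m_2$ variables is the symmetrization of the product of $G_1^\circ$ and $G_2^\circ$ in disjoint variables. Also $\|G_1G_2\|\le\|G_1\|\|G_2\|$. Hence

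$$W_{m_1+m_2}(\gamma_1\gamma_2)\ge W_{m_1}(\gamma_1)\,W_{m_2}(\gamma_2).$$

So $w_m(\ell)=-\log W_m(e^{-\ell})\in[0,\ell]$ is subadditive in $(m,\ell)$. Rescaling $G$ shows that it is $1$-Lipschitz in $\ell$.

By Fekete's lemma, $w_m(sm)/m$ has a limit $w(s)$ for each $s>0$. By the Lipschitz property, $w_m(\ell)/m\to w(s)$ whenever $m\to\infty$ and $\ell/m\to s$. The function $w$ is continuous, and subadditivity makes it midpoint convex. Hence $\alpha(\kappa)=\kappa\,w(1/\kappa)$ is convex on $(0,\infty)$.

This function lies in $[\omega,1]$ by (i), and a bounded convex function on $(0,\infty)$ is nonincreasing. Part (i) gives its values on $[0,1/\log7)$, and continuity gives the value at $1/\log7$. Part (ii) gives $\alpha(\kappa)\le\omega+136\kappa^{-1/3}$ for $\kappa>8$, and it also covers $\kappa=\infty$. ∎

**Proof of Proposition 3.2.** Apply Lemma A.1 with $\gamma=\delta$ and $s=0$ to the regimes in (1). For every $F$ we get $|N(F)-\int\sigma_0(x;F)\,d\nu|\le b$. For a pair in the definition of $\Omega_C(\delta)$, it follows that

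$$|N(F)-N(F')|\le2b+\delta\|a\|_1\le2W_C(\delta).$$

Letting $M\to\infty$ proves the upper bound.

For the lower bound, let $G$ attain $W_C(\delta)$ and put $\hat G=(G-G(1))/2$. Then $\hat G(1)=0$, $\|\hat G\|\le1$, and $[\hat G]_C\le\delta$. By (7), $\hat G(0)\ge W_C(\delta)/3$.

Apply Lemma A.2 to $\hat G$, with $x^0_c=(-1,0)$ and $x^1_c=(0,-1)$ for all $c$. Low shocks lie in $(0,1)$ and high shocks in $(1,2)$, so $F_k(1,\dots,1)=\mathbf 1\{k=0\}$. Thus $F^+-F^-$ equals $\hat G(0)$ at $(1,\dots,1)$. ∎

**Proof of Proposition 3.3.**

*Step 1: lower bound.* Suppose $G$ satisfies the conditions of Lemma A.2 and $\beta(G)\le\gamma/12$. The match probabilities of $F^\pm$ then agree to relative error $\gamma/2$ at every $x$.

If $\delta\ge\gamma/2$, the recorded distribution $\tilde\sigma=\sigma(\cdot\,;F^-)$ is admissible under both $F^+$ and $F^-$. The data can then have the same distribution in the two cases.

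Otherwise $\gamma/2<n^{-1/2}$, and we take $\tilde\sigma=\sigma$. Given the past and the chosen $x$, the Kullback–Leibler divergence of one match is at most its $\chi^2$ divergence, which is at most $\gamma^2/4\le1/n$. By the chain rule, the divergence of the whole sample is at most $1$ under any adaptive design. By Pinsker's inequality, the total variation distance is at most $2^{-1/2}$.

Le Cam's two-point bound says that, at total variation distance $v$, the larger of the two mean absolute errors is at least $(1-v)/2$ times the parameter gap (see Tsybakov, 2009). The gap is at least $|G(0)|/2$, so in both cases

$$R(T)\ge|G(0)|/14.\tag{10}$$

If $m<\ell^4$, let $G_*$ attain $W_m(\gamma)$ and take $G=(G_*-G_*(1))/(72m)$. By (6), $\beta(G)\le(2+4m)\gamma/(72m)\le\gamma/12$. By (7), $G(0)\ge W_m(\gamma)/(108m)$.

If $m\ge\ell^4$, then $m\ge8\ell$ and $\Xi\le1$. Take $G$ from Lemma A.4, and use $\gamma^\omega\ge W_m(\gamma)$. In each case, (10) gives the lower bound in (3).

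*Step 2: upper bound for $N$.* Our estimators are averages of i.i.d. statistics, or their expectations if $n=\infty$. If a statistic is bounded by $Y_*$, its average estimates its uncontaminated mean with error at most $Y_*(2\delta+n^{-1/2})\le2Y_*\gamma$.

Take $a$ and $b$ from Lemma A.1. Draw $j$ with probability $|a_j|/\|a\|_1$, and assign the crossing colleges by $\nu_j$. (If $a=0$, use the zero statistic here and in Step 5.) At a non-crossing college the two regimes are ordered coordinatewise. Assign the larger one, whose value is $\overline V_c$.

By (8), the statistic $\|a\|_1\operatorname{sgn}(a_j)\mathbf 1\{\mu=0\}$ has mean within $b$ of $N(F)$. Hence $R(N)\le b+2\gamma\|a\|_1\le2W_m(\gamma)$.

*Step 3: a representation of $L$.* We may assume $\lambda\ge8$. Otherwise $\gamma$ is bounded away from zero, and the bound on $R(L)$ in (4) follows from $R(L)\le1$ and $W_m(\gamma)\ge\gamma$.

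Write $\langle x_c\rangle$ for a unit mass at $x_c$, and define

$$I_c(s)=\mathbf 1\{s>0,\ \overline V_d\le s\ \ \forall d\ne c\},\qquad\varphi_c=\langle x^0_c\rangle-\mathbf 1\{\tau^1_c\ge\tau^0_c\}\langle x^\wedge_c\rangle .$$

A student loses exactly when some college, necessarily unique, has $I_c(V_c(x^0_c))=1$ and $V_c(x^1_c)<V_c(x^0_c)$.

Suppose $V_c(x^0_c)>0$. If $\tau^1_c<\tau^0_c$, the value of $c$ always falls. If $\tau^1_c\ge\tau^0_c$, it falls exactly when $c$ becomes infeasible. In that case $\underline V_c=0$, and otherwise $\underline V_c=V_c(x^0_c)$. Therefore

$$\mathbf 1\{U(x^1)<U(x^0)\}=\sum_c\int I_c(V_c(x_c))\,\varphi_c(dx_c).\tag{11}$$

For complex $z$, define the measure of total mass one

$$\rho^z_c=(1-z)\langle x^0_c\rangle+(1-z)\langle x^1_c\rangle+(2z-1)\langle x^\wedge_c\rangle .$$

By (5),

$$\psi_c(s):=\rho^z_c\{V_c(x_c)\le s\}=\mathbf 1\{\overline V_c\le s\}+z\,\mathbf 1\{\underline V_c\le s<\overline V_c\}.$$

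Let $\mathbf D\subseteq\mathbf C$ and $|z|<1$, and abbreviate $V_c(x_c)$ to $V_c$. Then

$$\sum_{c\in\mathbf D}\int\mathbf 1\{V_c>0\}\prod_{d\in\mathbf D\setminus\{c\}}|\psi_d(V_c)|\;|\varphi_c|(dx_c)\le\frac2{1-|z|}.\tag{12}$$

Indeed, $|\varphi_c|$ has mass at most $2$. The product is at most $|z|^{k_c}$, where $k_c$ counts the $d\in\mathbf D$ with $\overline V_d>\overline V_c$. These counts are distinct among the colleges with $\overline V_c>0$.

*Step 4: the bound free of $m$.* Define the polynomial

$$H_1(z)=\mathbb E\sum_c\int\mathbf 1\{V_c>0\}\prod_{d\ne c}\psi_d(V_c)\,\varphi_c(dx_c).$$

By (11) and (12), $H_1(0)=L(F)$ and $|H_1(z)|\le2/(1-|z|)$.

For $z\in(\frac12,1)$, each $\rho^z_c$ is a probability measure. Draw the $x_c$ independently from these measures. Put $Y=\varphi_\mu\{x_\mu\}/\rho^z_\mu\{x_\mu\}$ if $\mu\ne0$, and $Y=0$ otherwise. Then $\mathbb EY=H_1(z)$ and $|Y|\le1/\min\{1-z,2z-1\}$.

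Take $B=3+1/\lambda$. For each student, draw a standard normal $Z$, use $z=z_B(iZ)$, and record $f(Z)Y$. We have

$$1-z\ge\frac2{5\cosh Z},\qquad2z-1\ge\frac1{5\lambda},\qquad\theta_3\le\theta_B\le\theta_3+\frac1\lambda .$$

Thus $|f(Z)Y|\le K\ell\gamma^{\omega-1}$. By Lemma A.5, its mean is within $K\ell\gamma^\omega$ of $L(F)$. Hence $R(L)\le K\ell\gamma^\omega$.

*Step 5: the bound in terms of $W_m$.* Use $\nu$ at the crossing colleges and $\rho^z_c$ at the others:

$$H_2(z)=\mathbb E\sum_c\int\mathbf 1\{V_c>0\}\;\nu\{x':V_d(x'_d)\le V_c\ \ \forall d\in\mathbf M\setminus\{c\}\}\prod_{d\notin\mathbf M,\ d\ne c}\psi_d(V_c)\,\varphi_c(dx_c).$$

Apply (12) with $\mathbf D=\mathbf C\setminus\mathbf M$, and bound the $m$ remaining terms one at a time. This gives

$$|H_2(z)|\le\frac{2(m+1)\|a\|_1}{1-|z|}.$$

The same argument at $z=0$, with (8) and (11), gives $|H_2(0)-L(F)|\le2(m+1)b$.

At a non-crossing college, $x^\wedge_c$ is one of the two regimes. So for every $z\in(0,1)$, $\rho^z_c$ is a probability measure whose atoms have mass at least $\min\{z,1-z\}$. Draw $j$ and the crossing colleges' shifters as in Step 2, and draw the other shifters independently from the $\rho^z_c$. Then draw $c^*$ uniformly from $\mathbf M\cup\{*\}$.

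- If $c^*\in\mathbf M$, replace $x_{c^*}$ by $x^0_{c^*}$ or $x^\wedge_{c^*}$ on a fair coin. Put $Y'=2\varphi_{c^*}\{x_{c^*}\}\mathbf 1\{\mu=c^*\}$.
- If $c^*=*$, put $Y'=\varphi_\mu\{x_\mu\}/\rho^z_\mu\{x_\mu\}$ when $\mu\in\mathbf C\setminus\mathbf M$, and $Y'=0$ otherwise.

The statistic $Y=(m+1)\|a\|_1\operatorname{sgn}(a_j)Y'$ has mean $H_2(z)$. It is bounded by $(m+1)\|a\|_1/\min\{z,1-z\}$.

Randomize $z$ as in Step 4, now with $B=1+\lambda^{-2}$. Then

$$z\ge\frac1{3\lambda^2},\qquad1-z\ge\frac2{5\cosh Z},\qquad\frac1\lambda\le\theta_B\le\frac{\sqrt3}\lambda .$$

Thus $|f(Z)Y|\le K(m+1)\|a\|_1\ell^3$. Lemma A.5 gives

$$R(L)\le2(m+1)b+K(m+1)\ell^3\gamma\|a\|_1\le K(m+1)\ell^3W_m(\gamma).$$

This proves (4).

*Step 6: conclusion.* Step 2 gives the upper bound in (3) for $N$. For $L$, use Step 5 if $m<\ell^4$. If $m\ge\ell^4$, use Step 4 together with $\gamma^\omega\le K\ell^4W_m(\gamma)$, which follows from Proposition 3.1(ii). ∎

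**Proof of Corollary 3.4.** By Chebyshev's inequality, the right side of (1) is at most $8C/M^2$. Step 2 therefore gives error at most $2W_C(\gamma)+8C/M^2$ for arbitrarily large $M$.

For the lower bound, run Step 1 with $x^0_c=(-1,0)$ and $x^1_c=(0,-1)$. The distributions $F^\pm$ are mixtures of $\Phi$ and distributions on $(0,2)^{2C}$, so they satisfy the moment restriction. They differ by $G(0)$ at $(1,\dots,1)$. ∎

**Proof of Proposition 4.1.** The proposed cutoffs correspond to $x^0_c=(-1,0)$ and $x^1_c=(0,-1)$, so $m=C$. Apply Lemma A.2 to the polynomial of Lemma A.4. This gives (ii) and the claim about losers.

Under either regime, $\sigma_0$ equals $2^{-k}$ for $F_k$. The two regimes also give the same $\sigma_0$ for $\Phi$. Because $G(\frac12)=0$, the four numbers $\sigma_0(x^0;F^\pm)$ and $\sigma_0(x^1;F^\pm)$ have a common value $\bar\sigma$.

Both distributions are exchangeable across colleges, so every college's demand is $q=(1-\bar\sigma)/C$ in all four cases. This proves (i). The displaced shares are $\bar\sigma-N(F^\pm)$, and they differ by $G(0)$. ∎

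## References

Agarwal, N., and P. Somaini (2025): "Demand Analysis under Latent Choice Constraints," NBER Working Paper 29993, revised.

Aizenberg, L. (1993): *Carleman's Formulas in Complex Analysis*, Kluwer.

Allen, R. (2024): "Exogenous Consideration and Extended Random Utility," arXiv:2405.13945.

Artemov, G., Y.-K. Che, and Y. He (2023): "Stable Matching with Mistaken Agents," *Journal of Political Economy Microeconomics*, 1, 270–320.

Azevedo, E. M., and J. D. Leshno (2016): "A Supply and Demand Framework for Two-Sided Matching Markets," *Journal of Political Economy*, 124, 1235–1268.

Borwein, P., and T. Erdélyi (1995): *Polynomials and Polynomial Inequalities*, Springer.

Diamond, W., and N. Agarwal (2017): "Latent Indices in Assortative Matching Models," *Quantitative Economics*, 8, 685–728.

Donoho, D. L., and R. C. Liu (1991): "Geometrizing Rates of Convergence, II," *Annals of Statistics*, 19, 633–667.

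Han, Y., and J. Niles-Weed (2024): "Approximate Independence of Permutation Mixtures," arXiv:2408.09341.

He, Y., S. Sinha, and X. Sun (2024): "Identification and Estimation in Many-to-One Two-Sided Matching without Transfers," *Econometrica*, 92, 749–774. Numbering follows arXiv:2104.02009.

Heckman, J. J., J. Smith, and N. Clements (1997): "Making the Most out of Programme Evaluations and Social Experiments: Accounting for Heterogeneity in Programme Impacts," *Review of Economic Studies*, 64, 487–535.

Horowitz, J. L., and C. F. Manski (1995): "Identification and Robustness with Contaminated and Corrupted Data," *Econometrica*, 63, 281–302.

Khan, S., and E. Tamer (2010): "Irregular Identification, Support Conditions, and Inverse Weight Estimation," *Econometrica*, 78, 2021–2042.

Linial, N., and N. Nisan (1990): "Approximate Inclusion-Exclusion," *Combinatorica*, 10, 349–365.

Menzel, K. (2015): "Large Matching Markets as Two-Sided Demand Systems," *Econometrica*, 83, 897–941.

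Moitra, A., and M. Saks (2013): "A Polynomial Time Algorithm for Lossy Population Recovery," *IEEE Symposium on Foundations of Computer Science*.

Polyanskiy, Y., A. T. Suresh, and Y. Wu (2017): "Sample Complexity of Population Recovery," arXiv:1702.05574.

Polyanskiy, Y., and Y. Wu (2019): "Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens," arXiv:1902.05616.

Trefethen, L. N. (2020): "Quantifying the Ill-Conditioning of Analytic Continuation," *BIT Numerical Mathematics*, 60, 901–915.

Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation*, Springer.
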